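# Divergence of the Twin gradient method at every condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Twin gradient method advances two points along their negative gradients, with the stepsizes that bring them as close together as possible. On a strictly convex quadratic their distance always tends to zero. We ask whether a small enough condition number guarantees that they also reach the minimizer, and show that it does not. For all $\kappa>1$ and $M>1$ there is a three-dimensional quadratic with condition number $\kappa$ on which the undamped method, started from a suitable pair with orthogonal gradients, diverges like $M^k$. On the same quadratic the error can follow, up to a constant factor, any sequence whose successive ratios lie in $[3/4,M]$. We also prove failure on open sets of starting pairs: for quadratics beyond the threshold $\lambda_n=\lambda_1+\lambda_{n-1}$, and for smooth strongly convex functions with condition number arbitrarily close to one.

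## 1 Introduction

We study a gradient method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ smooth and strongly convex. Most of the paper concerns the quadratic

$$f(x)=\tfrac12\,x^\top Ax, \tag{2}$$

where the symmetric matrix $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. The linear term has been removed by a translation, so $\|x\|$ is the error of $x$.

The classical stepsize rules are safe on (2). Steepest descent and the minimal residual method converge, with stepsizes that approach a cycle of period at most two [1, 12]. The Barzilai–Borwein (BB) method [2] is nonmonotone but converges R-linearly [4, 13], although it may cycle on nonquadratic functions [3]. Recently, Li, Jiang and Hong [9] and Li and Wang [11] constructed periodic stepsize patterns for BB and for cyclic steepest descent. These rule out superlinear convergence, but the iterates still converge. For $\kappa<2$ the choice of rule is immaterial, since all stepsizes in $[1/\lambda_n,1/\lambda_1]$ contract the error uniformly.

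A different principle was introduced by Van Lith, Hansen and Hochstenbach [14], who run two Kaczmarz processes, use their distance as an error gauge, and choose the stepsizes to minimize it. De Magistris, Hochstenbach and Toraldo [6] carried this over to (1). Their Twin gradient method, in the undamped form considered here, is

$$x_{k+1}=x_k-s_k\nabla f(x_k),\qquad z_{k+1}=z_k-t_k\nabla f(z_k),$$

where, with $d_k=x_k-z_k$,

$$(s_k,t_k)=\operatorname*{arg\,min}_{s,t\ge0}\ \|d_k-s\nabla f(x_k)+t\nabla f(z_k)\|. \tag{3}$$

For (2) they prove that $\|d_{k+1}\|\le\frac{\kappa-1}{\kappa+1}\|d_k\|$. They also prove that both sequences converge to the minimizer if $\|d_k\|/(1-|\gamma_k|)$ stays bounded, where $\gamma_k$ is the cosine of the angle between the gradients [6, Props. 3.7 and 3.8]. They report a diverging numerical run [6, Table 1] and therefore embed the method in a hybrid algorithm.

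Their hypothesis concerns the whole trajectory. *Can it be replaced by a bound on the condition number?* One might expect so: for $\kappa=1$, a single step from independent gradients takes both points to the minimizer.

We show that no bound larger than one suffices (Proposition 3.4). A single very long step is easily produced by starting from almost parallel gradients. The difficulty is to make the iteration recreate that situation indefinitely, and so accurately that the long steps outweigh the strong contraction of all the others. Our construction allows the error curve to be prescribed, in the spirit of the theorem of Greenbaum, Pták and Strakoš for GMRES [7], here with one fixed $3\times3$ matrix. We are not aware of a divergence theorem for the Twin method in the literature.

Section 2 rewrites the Twin step, and Section 3 proves the main result. Section 4 describes a second mechanism, which causes divergence on open sets of starting pairs. Section 5 treats general functions, and Section 6 concludes.

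## 2 The Twin step

We use the notation

$$g_k=\nabla f(x_k),\qquad y_k=\nabla f(x_k)-\nabla f(z_k),\qquad P_k=I-\frac{g_kg_k^\top}{\|g_k\|^2},\qquad h_k=\frac{\|d_k\|}{\|g_k\|}.$$

A step is called *regular* if the two gradients are linearly independent, the unconstrained minimizer in (3) has positive entries, and $d_{k+1}\ne0$. A regular step thus involves no tie, no active constraint and no collision. Regularity is an open condition, and a regular step depends continuously on $(x_k,z_k)$.

**Lemma 2.1.** *If $g_k\ne0$ and $P_ky_k\ne0$, the gradients are independent, and the unconstrained minimizer in (3) satisfies*

$$t_k=\frac{d_k^\top P_ky_k}{\|P_ky_k\|^2},\qquad s_k=t_k+\frac{g_k^\top(d_k-t_ky_k)}{\|g_k\|^2},\qquad d_{k+1}=P_k(d_k-t_ky_k). \tag{4}$$

*Proof.* Independence follows from $P_k\nabla f(z_k)=-P_ky_k$. The vector in (3) equals $d_k-ty_k-(s-t)g_k$. Minimize first over $s-t$ and then over $t$. ∎

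For (2) we have $y_k=Ad_k$, so that

$$|s_k-t_k|\le(1+\lambda_n|t_k|)\,h_k. \tag{5}$$

Once the points are close, they therefore use almost the same stepsize. That stepsize depends on the direction of $d_k$, however small its length.

## 3 Divergence analysis

Fix $\kappa>1$ and a parameter $r>\kappa$. Throughout this section we consider (2) with

$$A=\operatorname{diag}(1,\kappa,c),\qquad c=\frac{\kappa(r^2+1)}{r^2+\kappa},\qquad q=\frac{\kappa-c}{c-1}=\frac{\kappa}{r^2}<1. \tag{6}$$

As $r$ increases from $\kappa$ to infinity, $c$ increases from

$$c_*=\frac{\kappa^2+1}{\kappa+1}$$

to $\kappa$. In particular, the condition number of $A$ is $\kappa$.

### 3.1 A scalar recurrence

We take $x_0$ in the plane $V=\operatorname{span}\{e_1,e_2\}$, so that every $x_k$ lies in $V$. Let $m_k$ be the slope of $g_k$, meaning that $g_k$ is a multiple of $(1,m_k,0)^\top$. Then

$$m_{k+1}=\rho(s_k)\,m_k,\qquad \rho(s)=\frac{1-\kappa s}{1-s}. \tag{7}$$

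Note that $\rho'$ never vanishes and that $\rho(1/c)=-q$. Define

$$n_k=\frac{(-m_k,1,0)^\top}{\sqrt{1+m_k^2}},\qquad \omega_k=n_k^\top n_{k-1}=\frac{1+m_{k-1}m_k}{N_k},\qquad \pi_k=n_k^\top An_{k-1}=\frac{\kappa+m_{k-1}m_k}{N_k},$$

where $N_k=\sqrt{(1+m_{k-1}^2)(1+m_k^2)}$. After a regular step we have $d_k\perp g_{k-1}$. We shall only meet states of the form

$$d_k=\xi_k\,(n_{k-1}+T_ke_3),\qquad \xi_kT_k\ne0. \tag{8}$$

**Lemma 3.1.** *If (8) holds, then (4) becomes*

$$t_k=\frac{\omega_k\pi_k+cT_k^2}{\pi_k^2+c^2T_k^2},\qquad d_{k+1}=\frac{\xi_kT_k(\pi_k-c\omega_k)}{\pi_k^2+c^2T_k^2}\,\bigl(-cT_kn_k+\pi_ke_3\bigr). \tag{9}$$

*If $m_{k-1}m_k\ne q$, then $\xi_{k+1}\ne0$ and $T_{k+1}=-\pi_k/(cT_k)$.*

*Proof.* The range of $P_k$ has the orthonormal basis $n_k,e_3$. Hence

$$P_kd_k=\xi_k(\omega_kn_k+T_ke_3),\qquad P_kAd_k=\xi_k(\pi_kn_k+cT_ke_3),$$

and substitution in (4) gives (9). Finally, $N_k(\pi_k-c\omega_k)=(c-1)(q-m_{k-1}m_k)$. ∎

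We shall use (9) in three regimes.

* If $T_k$ is large, then $t_k=1/c+O(T_k^{-2})$.
* If $T_k$ is small and $\pi_k$ is bounded away from zero, then
$$t_k=\omega_k/\pi_k+O(T_k^2),\qquad \rho(\omega_k/\pi_k)=-m_{k-1}m_k. \tag{10}$$
* If both are small, we put $u_k=\pi_k/T_k^2$ and use the exact formulas
$$t_k=\frac{c+\omega_ku_k}{c^2+u_k^2T_k^2},\qquad T_{k+1}=-\frac{u_k}{c}\,T_k. \tag{11}$$

In the last regime a change of order $T_k^2$ in the slope changes the stepsize by an amount of order one. This allows us to steer the iteration through its starting pair.

### 3.2 Two cycles of stepsizes

For $\sigma=\pm1$, consider the reference slopes

$$(\bar m_{-1},\bar m_0,\bar m_1,\bar m_2,\bar m_3,\bar m_4)=(r,\ -\kappa/r,\ r,\ \sigma,\ -r,\ \kappa/r).$$

The last two are the negatives of the first two. The reflection $S=\operatorname{diag}(-1,1,1)$ commutes with the iteration, negates all slopes, and preserves $T_k$, $h_k$ and $\pi_k$. Up to $S$, each of the two sequences is therefore a cycle.

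The stepsizes that produce these slopes in (7) are

$$\bar t_0=\frac{r^2+\kappa}{r^2+\kappa^2},\qquad \bar t_1=\frac{r-\sigma}{\kappa r-\sigma},\qquad \bar t_2=\frac{r+\sigma}{r+\sigma\kappa},\qquad \bar t_3=\frac1c. \tag{12}$$

All are positive and different from $1$. Together they multiply the modulus of the first coordinate of $x$ by

$$G_\sigma=\prod_{i=0}^3|1-\bar t_i|=\frac{(\kappa-1)^4\,r^3}{(r^2+1)(r^2+\kappa^2)(\kappa r-\sigma)(r+\sigma\kappa)}. \tag{13}$$

Bars will denote values at the reference slopes. We have $\bar\pi_0=\bar\pi_1=0$, while $\bar\pi_2$ and $\bar\pi_3$ are nonzero, and

$$\frac{\bar\pi_3}{\bar\pi_2}=\frac{\kappa-\sigma r}{\kappa+\sigma r},\qquad \frac{\bar\omega_2}{\bar\pi_2}=\bar t_2,\qquad \bar\omega:=\bar\omega_0=\bar\omega_1=-\frac{(\kappa-1)\,r}{\sqrt{(r^2+1)(r^2+\kappa^2)}}.$$

In view of (11), put $\bar u_i=c(c\bar t_i-1)/\bar\omega$ for $i=0,1$. Both numbers are nonzero, because

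$$c\bar t_0-1=\frac{(\kappa-1)(r^2-\kappa)}{r^2+\kappa^2},\qquad c\bar t_1-1=-\frac{(\kappa-1)\,r\,(\kappa+\sigma r)}{(r^2+\kappa)(\kappa r-\sigma)}.$$

The factor by which a cycle multiplies $|T|$ will turn out to be

$$\Theta_\sigma=\left|\frac{\bar u_0\bar u_1\bar\pi_3}{c^2\,\bar\pi_2}\right|=\frac{(r^2-\kappa)(r^2+1)(r-\sigma\kappa)}{r\,(r^2+\kappa)(\kappa r-\sigma)}. \tag{14}$$

The main result rests on the contrast between (13) and (14): as $r\downarrow\kappa$, the growth factor $G_{-1}$ tends to infinity while $\Theta_{-1}$ stays bounded.

We now show that true iterates can follow these cycles. An *arc* is a continuous family of states $(m_{-1},x_0,d_0)$ of the form (8), indexed by a compact interval. It is *$\varepsilon$-admissible* if

$$0<|T_0|\le\varepsilon,\qquad h_0\le\varepsilon,\qquad |m_{-1}-r|+|m_0+\kappa/r|\le\sqrt\varepsilon$$

hold on the whole arc, and $u_0$ takes every value in $[\bar u_0-1,\bar u_0+1]$. This definition does not depend on $\sigma$.

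We use the interval-covering argument of one-dimensional dynamics [10]. If a continuous function on a compact interval takes every value in a compact interval $J$, then it maps some compact subinterval exactly onto $J$.

**Lemma 3.2.** *Let $\sigma=\pm1$, and let $\varepsilon>0$ be small enough in terms of $\kappa$ and $r$. Every $\varepsilon$-admissible arc has a subarc on which the next four steps are regular and satisfy*

$$s_i=\bar t_i+O(\sqrt\varepsilon)\quad(0\le i\le3),\qquad \|d_4\|=O(\varepsilon)\,\|d_0\|,$$

*and whose image under these steps, reflected by $S$, is $2\Theta_\sigma\varepsilon$-admissible. The implied constants depend only on $\kappa$ and $r$.*

*Proof.* Fix $\delta>0$ small in terms of $\kappa$ and $r$, with $\delta<\min\{1,|\bar u_0|,|\bar u_1|\}$. Then take $\varepsilon$ small in terms of $\delta$. We say that a quantity *crosses* a value if it stays within $O(\delta)$ of that value and reaches points on both sides of it at distance at least a fixed positive multiple of $\delta$.

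At each of the four steps below, the slopes and $t_i$ are within $O(\delta)$ of their reference values. Since $\|d_i\|$ does not increase, induction with (5) gives

$$h_i=O(\varepsilon),\qquad s_i=t_i+O(\varepsilon),$$

with $\|g_{i+1}\|$ comparable to $\|g_i\|$. In particular, the stepsizes are positive. Moreover $|m_{i-1}m_i|>1>q$, so by Lemma 3.1 step $i$ is regular as soon as $T_i\neq0$.

*Step 0.* Restrict the arc so that the range of $u_0$ is $[\bar u_0-\delta,\bar u_0+\delta]$. By (11), $0<|T_1|=O(\varepsilon)$ and

$$t_0=\bar t_0+\frac{\bar\omega}{c^2}(u_0-\bar u_0)+O(\sqrt\varepsilon),\qquad \kappa+m_0m_1=\bar m_0^2\bigl(\rho(t_0)-\rho(\bar t_0)\bigr)+O(\sqrt\varepsilon). \tag{15}$$

Thus $\pi_1$ crosses $0$. The continuous function $u_1=\pi_1/T_1^2$ then takes values of both signs whose moduli are at least of order $\delta/\varepsilon^2$. Restrict the arc again so that the range of $u_1$ is $[\bar u_1-\delta,\bar u_1+\delta]$. On this subarc $\pi_1=O(\varepsilon^2)$, and (15) forces

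$$t_0=\bar t_0+O(\sqrt\varepsilon),\qquad u_0=\bar u_0+O(\sqrt\varepsilon),\qquad m_1=r+O(\sqrt\varepsilon).$$

*Step 1.* By (11), $0<|T_2|=O(\varepsilon)$ and

$$t_1=\bar t_1+\frac{\bar\omega}{c^2}(u_1-\bar u_1)+O(\sqrt\varepsilon),\qquad m_2=r\rho(t_1)+O(\sqrt\varepsilon). \tag{16}$$

Hence $m_2$ crosses $\sigma$.

*Step 2.* Now $\pi_2$ is bounded away from zero, and (10) yields

$$t_2=\omega_2/\pi_2+O(\varepsilon^2),\qquad m_3=-r\,m_2^2+O(\sqrt\varepsilon). \tag{17}$$

By (9), $\|d_3\|=O(\varepsilon)\|d_2\|$, so $h_3=O(\varepsilon^2)$. Since $\bar m_2\bar m_3=-\sigma r$ and $r>\kappa$, we obtain in particular

$$m_3\text{ crosses }-r,\qquad 0<|T_3|^{-1}=O(\varepsilon),\qquad h_3=O(\varepsilon),\qquad m_2m_3\notin\{-\kappa,q\}. \tag{18}$$

*Step 3.* This step uses only (18). By (5) and (9), both stepsizes equal $1/c+O(\varepsilon)$. The step is regular, and

$$m_4=-qm_3+O(\varepsilon),\qquad 0<|T_4|=O(\varepsilon),\qquad h_4=O(h_3).$$

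Therefore $\kappa+m_3m_4=q(r^2-m_3^2)+O(\varepsilon)$ crosses $0$. As in Step 0, we can restrict the arc so that the range of $u_4$ is $[\bar u_0-1,\bar u_0+1]$. Then $\pi_4=O(\varepsilon^2)$, whence

$$m_3=-r+O(\varepsilon),\qquad m_4=\kappa/r+O(\varepsilon). \tag{19}$$

*Conclusion.* On the final subarc, (17) and (19) give $m_2=\sigma+O(\sqrt\varepsilon)$. By (16) and (17), the quantities $t_1$, $u_1$ and $t_2$ are then within $O(\sqrt\varepsilon)$ of their reference values. Consequently

$$\left|\frac{T_4}{T_0}\right|=\left|\frac{u_0u_1\pi_3}{c^2\pi_2}\right|=\Theta_\sigma+O(\sqrt\varepsilon)\le2\Theta_\sigma .$$

Together with $h_4=O(\varepsilon^2)$, (19) and the range of $u_4$, this proves that the reflected image is admissible. ∎

In [6] the method is initialized with orthogonal gradients. The next lemma shows that admissible arcs are reached from such pairs.

**Lemma 3.3.** *For every $\varepsilon_0>0$ there is a continuous family of pairs with orthogonal gradients that is mapped onto an $\varepsilon_0$-admissible arc by two regular steps followed by $S$.*

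*Proof.* We label the two steps $2$ and $3$, to match the previous proof. Let $\delta$ be small. For $|m+r|\le\delta$, put $w=A^{-1}(1,m,0)^\top$. Since $\rho$ maps $(0,1)$ bijectively onto $(-\infty,1)$, there are $\hat s,\hat t\in(0,1)$ with $\rho(\hat s)=1/2$ and $\rho(\hat t)=-2m^2$. With the inverses taken on $V$, define

$$x_2=(I-\hat sA)^{-1}w,\qquad z_2=(I-\hat tA)^{-1}w+\varepsilon e_3 .$$

The components in $V$ of the two gradients have slopes $2m$ and $-1/(2m)$, so the gradients are orthogonal.

For $\varepsilon=0$ the stepsizes $(\hat s,\hat t)$ take both points to $w$. By orthogonality, $s_2=g_2^\top d_2/\|g_2\|^2$, which does not depend on $\varepsilon$. Hence $s_2=\hat s$ and $m_3=m$. Moreover,

$$P_2d_2=\hat t\,\hat\pi\,n_2-\varepsilon e_3,\qquad P_2Ad_2=\hat\pi\,n_2-c\varepsilon e_3,$$

where $\hat\pi\ne0$ is continuous in $m$ and independent of $\varepsilon$. Thus (9) applies with $(\xi,\omega,\pi,T)=(1,\hat t\hat\pi,\hat\pi,-\varepsilon)$. We have $c\hat t\ne1$, because $2m^2>1>q$. For small $\varepsilon$ the step is therefore regular, with

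$$t_2=\hat t+O(\varepsilon^2),\qquad T_3=\frac{\hat\pi}{c\varepsilon},\qquad h_3=O(\varepsilon),\qquad m_2m_3=2m^2 .$$

So (18) holds. Step 3 of the previous proof, with $\varepsilon$ small in terms of $\varepsilon_0$, provides the required arc. ∎

### 3.3 Prescribing the error

We can now prove the main result.

**Proposition 3.4.** *Let $\kappa>1$ and $M\ge1$. For every $c>c_*$ sufficiently close to $c_*$ there is a constant $C$ such that the following holds for $A=\operatorname{diag}(1,\kappa,c)$. Given any positive sequence $\{E_k\}$ with*

$$\tfrac34\le E_{k+1}/E_k\le M\qquad\text{for all }k,$$

*there is a starting pair with orthogonal gradients for which all Twin steps are regular, $\|d_k\|^{1/k}\to0$, and*

$$C^{-1}E_k\le\|x_k\|,\ \|z_k\|\le C\,E_k\qquad\text{for all }k.$$

*Proof.* Let $r\downarrow\kappa$ in (13) and (14). Then

$$\Theta_{1}\to0,\qquad \Theta_{-1}\to\frac{2(\kappa-1)}{\kappa+1},\qquad G_{1}\to\frac{(\kappa-1)^3}{4(\kappa^2+1)(\kappa+1)}\in\bigl(0,\tfrac14\bigr),\qquad G_{-1}\to\infty .$$

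For all $r$ close enough to $\kappa$ we thus have

$$2\Theta_1<1,\qquad 4\Theta_1\Theta_{-1}<1,\qquad G_1^2<(3/4)^8,\qquad G_1G_{-1}>M^8. \tag{20}$$

Let $\{\sigma_j\}_{j\ge0}$ be any sequence of signs with $\sigma_j=1$ for even $j$. Fix a small $\varepsilon_0$ and set $\varepsilon_{j+1}=2\Theta_{\sigma_j}\varepsilon_j$. By (20), $\varepsilon_j\le\varepsilon_0$ and $\varepsilon_j\to0$ geometrically, uniformly in the signs.

Start from the family of Lemma 3.3 and apply Lemma 3.2 with $\sigma_0,\sigma_1,\dots$ in turn. This produces nested nonempty compact intervals of parameters. A point of their intersection gives a starting pair $(x_0,z_0)$ all of whose steps are regular. The $j$th cycle reduces $\|d\|$ by a factor $O(\varepsilon_j)$, so $\|d_k\|^{1/k}\to0$.

The $j$th cycle also multiplies the modulus of the first coordinate of $x$ by $G_{\sigma_j}(1+O(\sqrt{\varepsilon_j}))$, and $\sum_j\sqrt{\varepsilon_j}<\infty$. The slopes are bounded, the factors $|1-s_k|$ are bounded above and away from zero, and $h_k$ is small for $k\ge1$. Hence, for $8j\le k<8j+8$, both $\|x_k\|$ and $\|z_k\|$ lie within a fixed factor of

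$$W_j=\prod_{i<j}G_1G_{\sigma_{2i+1}} .$$

It remains to choose the signs. By homogeneity we may assume $E_0=1$. Take $\sigma_{2j+1}=-1$ if $W_j\le E_{8j}$, and $\sigma_{2j+1}=1$ otherwise. By (20), the ratio $W_j/E_{8j}$ increases when it is at most $1$ and decreases when it exceeds $1$. It therefore stays in the interval $[\,G_1^2M^{-8},\ (4/3)^8G_1G_{-1}\,]$. Since $E_k/E_{8j}$ is bounded above and below for $8j\le k<8j+8$, the result follows. ∎

The choice $E_k=M^k$ with $M>1$ gives exponential divergence, and $E_k=1$ gives a bounded orbit that stays away from the minimizer. The same matrix also has orbits with $\liminf\|x_k\|=0$ and $\limsup\|x_k\|=\infty$. In all these cases the mutual distance vanishes R-superlinearly, so it gives no indication of the error.

**Corollary 3.5.** *Let $\kappa>1$ and $M>1$, and let the $n$ eigenvalues of $A$ be equally or geometrically spaced from $1$ to $\kappa$. For all large $n$ the Twin method has an orbit, starting from orthogonal gradients, with $\|x_k\|,\|z_k\|\ge M^k$ for all $k$.*

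*Proof.* For large $n$, some eigenvalue lies in the interval of values $c$ provided by Proposition 3.4. Start in the corresponding three-dimensional invariant subspace and rescale the starting pair. ∎

**Example 3.6.** Take $\kappa=1.01$ and $r=\kappa+10^{-10}$, so that $c\approx1.005$. Then $\Theta_{-1}\approx0.01$, and the cycle with $\sigma=-1$ can be repeated on its own. Three of the stepsizes (12) are close to $1$, while $\bar t_2\approx10^8$. By (13), the error grows by a factor of about $12.4$ every four iterations.

## 4 Stepsize analysis near an eigenvector

The orbits of Section 3 require carefully chosen starting pairs. We now describe a mechanism that is stable under perturbations. If $g_k$ is close to an eigenvector, the projector in (4) removes that eigenvector from the computation of $t_k$. The stepsize then ignores the eigenvalue that carries almost all of the error.

In this section $\lambda_1<\lambda_{n-1}<\lambda_n$, and we write $a=\lambda_1$, $b=\lambda_{n-1}$ and $\Lambda=\lambda_n$. Let $v$ be a unit eigenvector for $\Lambda$, and let $B$ be the restriction of $A$ to $v^\perp$. Denote by $w_k$ the projection of $d_k$ on $v^\perp$, and by $\phi_k$ the tangent of the angle between $g_k$ and the line spanned by $v$. Then

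$$\|P_k-(I-vv^\top)\|\le\phi_k. \tag{21}$$

For $\phi_k=0$, formula (4) reduces to the minimal residual iteration for $B$,

$$\tau(w)=\frac{w^\top Bw}{\|Bw\|^2},\qquad \Phi(w)=w-\tau(w)Bw .$$

Its two-cycles, the monotonicity of its rate, and the identity for the sum of two consecutive reciprocal stepsizes are known [1, 5, 12, 15]. We rederive what we need in order to control the coupling with $x_k$.

**Proposition 4.1.** *There is an open set of starting pairs, containing pairs with orthogonal gradients, on which all steps are regular and the following holds. The even and odd stepsizes converge to limits $t',t''>0$ with $1/t'+1/t''=\lambda_1+\lambda_{n-1}$. With*

$$\Gamma=1+t't''\lambda_n(\lambda_n-\lambda_1-\lambda_{n-1})>0,$$

*the vectors $\Gamma^{-k}x_{2k}$ and $\Gamma^{-k}z_{2k}$ converge to the same nonzero multiple of $v$. On this set the method therefore converges if $\lambda_n<\lambda_1+\lambda_{n-1}$, approaches a two-cycle in the case of equality, and diverges exponentially if $\lambda_n>\lambda_1+\lambda_{n-1}$.*

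*Proof.* Let $d^a$ and $d^b$ be the projections of $d$ on the eigenspaces of $a$ and $b$, and put

$$\nu=\sqrt{\frac ba}\,\frac{\|d^b\|}{\|d^a\|},\qquad \chi=\frac{\|d-d^a-d^b\|}{\|d^a+d^b\|}.$$

Suppose that $\phi_k$, $h_k$, $\chi_k$ and $|\log\nu_k|$ are at most a small $\delta$. By (4), (5) and (21),

$$t_k=\frac{1+\nu_k^2}{a+b\nu_k^2}+O(\phi_k+\chi_k),\qquad s_k=t_k+O(h_k),\qquad d_{k+1}=(I-t_kB)w_k+O(\phi_k)\|d_k\|. \tag{22}$$

Both stepsizes are thus within $O(\delta)$ of $\bar t=2/(a+b)$. The factor $|1-\bar t\lambda|$ equals $(b-a)/(b+a)$ at $\lambda=a$ and $\lambda=b$. It is strictly smaller at the eigenvalues in between, and strictly larger at $\Lambda$. Also, $|1-tb|/|1-ta|=\nu^{-2}$ for $t=(1+\nu^2)/(a+b\nu^2)$. For small $\delta$ the step is therefore regular, and there are constants $\theta<1$ and $K$ such that

$$\phi_{k+1}\le\theta\phi_k,\qquad h_{k+1}\le\theta h_k,\qquad \chi_{k+1}\le\theta\chi_k+K\phi_k,\qquad |\log\nu_{k+1}+\log\nu_k|\le K(\phi_k+\chi_k).$$

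Summing these bounds gives a $\delta'>0$ with the following property: if the four quantities are below $\delta'$ at some iteration, they stay below $\delta$ forever. The first three then decay geometrically, and $(-1)^k\log\nu_k$ converges at a geometric rate.

By (22), the even and odd stepsizes converge geometrically. Their limits correspond to reciprocal values $\nu$ and $1/\nu$, so

$$\frac1{t'}+\frac1{t''}=\frac{a+b\nu^2}{1+\nu^2}+\frac{a\nu^2+b}{1+\nu^2}=a+b .$$

It follows that $(1-t'\Lambda)(1-t''\Lambda)=\Gamma$, where both factors are negative. Since $v^\top x_{k+1}=(1-s_k\Lambda)\,v^\top x_k$ and $\phi_k,h_k\to0$, the asserted limits exist.

Finally, let $v_a,v_b$ be unit eigenvectors for $a,b$, and consider

$$x_0=\xi v+w,\qquad z_0=\xi v-w,\qquad w=\frac{v_a}{\sqrt a}+\frac{v_b}{\sqrt b},\qquad \xi=\frac{\|Bw\|}{\Lambda}. \tag{23}$$

The gradients are orthogonal. The squared norm in (3) is $(s-t)^2\Lambda^2\xi^2+\|2w-(s+t)Bw\|^2$, so $s_0=t_0=\bar t$. The next pair is again symmetric about the line spanned by $v$, with $\nu=1$ and $\chi=0$. By induction all steps are regular with stepsize $\bar t$, and $\phi_k,h_k\to0$. After finitely many steps the four quantities are below $\delta'$. By continuity the same is true for all starting pairs near (23). ∎

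**Remark 4.1.** Spectra with $\lambda_n>\lambda_1+\lambda_{n-1}$ exist for every $\kappa>2$. In the undamped run of [6, Table 1], the last reported displacements grow by a nearly constant factor, about $3.07$, every two iterations. This agrees with the behaviour in Proposition 4.1.

When the largest eigenvalue is an outlier, divergence is the typical outcome.

**Proposition 4.2.** *Fix a symmetric positive definite $B$ with extreme eigenvalues $a<b$, and let $A=\operatorname{diag}(B,\Lambda)$. For almost every $(x_0,z_0)$ there is a $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$, every step after the first is regular and*

$$\liminf_{k\to\infty}\|x_k\|^{1/k}\ge\frac{\Lambda}{3b}>1 .$$

*Proof.* Constants in this proof may depend on $B$ and on the starting pair, but not on $\Lambda$ or $k$.

*The first step.* Write $x_0=(x',\xi)$ and $z_0=(z',\zeta)$, and put

$$p=B(x'/\xi-z'/\zeta),\qquad \bar\alpha=p^\top w_0/\|p\|^2 .$$

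We assume that $\xi\zeta\ne0$, that $p^\top w_0\ne0$, and that neither $w_0$ nor $w_0-\bar\alpha p$ is zero or an eigenvector of $B$. The pair (23) has these properties. The excluded pairs therefore lie in a proper algebraic set, which has measure zero.

In the variables $\alpha=t\zeta$ and $\beta=\Lambda(s\xi-t\zeta)$, the vector in (3) is

$$\Bigl(w_0-\alpha p-\frac{\beta}{\Lambda\xi}Bx',\ \ \xi-\zeta-\beta\Bigr).$$

As $\Lambda\to\infty$ this least squares problem has a limit of full rank. Its unconstrained solution thus satisfies $(s,t)\to(\bar\alpha/\xi,\bar\alpha/\zeta)$.

If both limits are positive, this solution is the Twin step for large $\Lambda$. Then $|v^\top x_1|\to\infty$ and $w_1\to w_0-\bar\alpha p$. Otherwise one limit is negative. In that case one point stays fixed, the other takes a stepsize $O(1/\Lambda)$, and $w_1\to w_0$.

In either case some stepsize is positive, since a small common stepsize reduces the distance. Hence $d_1$ is orthogonal to one of the initial gradients, which gives $|v^\top d_1|=O(1/\Lambda)$. In particular, $|v^\top x_1|$ is bounded away from zero in the second case as well. The component of $x_1$ in $v^\perp$ is bounded. Thus, for some $K$ and for $k=1$,

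$$w_k\neq0,\qquad \phi_k\le\frac{K2^{-k}}{\Lambda},\qquad h_k\le\frac K\Lambda,\qquad |v^\top d_k|\le\frac K\Lambda\|w_k\|. \tag{24}$$

*The later steps.* Suppose that (24) holds at iteration $k$. Then $\|Ad_k\|=O(\|w_k\|)$, and (4) and (21) give

$$t_k=\tau(w_k)+O(\phi_k),\qquad s_k=t_k+O(h_k),\qquad w_{k+1}=\Phi(w_k)+O(\phi_k)\|w_k\|. \tag{25}$$

For large $\Lambda$ both stepsizes lie in $[1/(2b),2/a]$. Therefore $|1-s_k\Lambda|\ge\Lambda/(3b)$, while $\|I-s_kB\|\le2b/a$. This yields $\phi_{k+1}\le\phi_k/2$ and $h_{k+1}\le h_k$. The relation $d_{k+1}\perp g_k$ yields $|v^\top d_{k+1}|\le\phi_k\|w_{k+1}\|$.

It remains to show that $w_{k+1}\ne0$. The function $\psi(w)=\|\Phi(w)\|/\|w\|$ is scale invariant, is Lipschitz on the unit sphere, and vanishes only at eigenvectors. If $w'=\Phi(w)\neq0$, then $w'^\top Bw=0$ implies

$$\|w'\|^2=w^\top w'=w^\top\Phi(w')\le\|w\|\,\|\Phi(w')\|,$$

that is, $\psi(w')\ge\psi(w)$. Let $2\psi_0>0$ be the limit of $\psi(w_1)$ as $\Lambda\to\infty$. As long as $\psi(w_k)\ge\psi_0$, (25) gives $w_{k+1}\ne0$ and $\psi(w_{k+1})\ge\psi(w_k)-O(\phi_k)$. By (24) the accumulated loss is $O(1/\Lambda)$, so for large $\Lambda$ the bound $\psi(w_k)\ge\psi_0$ persists.

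Hence (24) holds for all $k\geq1$, and $|v^\top x_k|$ grows by at least the factor $\Lambda/(3b)$ at each of these steps. ∎

Consequently, for any fixed distribution of starting pairs that has a density, the probability of divergence tends to one as $\Lambda\to\infty$.

## 5 The general case

For nonquadratic functions, failure on an open set occurs at every condition number. Attracting cycles on strongly convex functions are known for the heavy-ball method [8]. We build one for the Twin method by prescribing gradients and Hessians at four points of very different sizes.

**Proposition 5.1.** *For every $\kappa>1$ there are $f\in C^\infty(\mathbb R^3)$ with $I\preceq\nabla^2f\preceq\kappa I$ and a nonempty open set of starting pairs with the following property. All Twin steps are regular, and both sequences approach the same cycle of four points, none of which is the minimizer.*

*Proof.* For small $\varepsilon>0$ let $w=e_1+\varepsilon e_3$ and $t_*=1+\varepsilon^{-3}$, and define

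$$a_0=e_1,\qquad a_3=-\varepsilon^3e_1,\qquad a_2=a_3+\varepsilon^2e_2,\qquad a_1=a_2+\varepsilon w .$$

We prescribe the gradients $\bar g_i=a_i-a_{i+1}$ for $i\le2$, and $\bar g_3=a_3$. Put $\bar d_0=e_3-e_2$ and $\bar d_{i+1}=\bar g_i\times\bar d_i$ for $i=0,1$. As $\varepsilon\to0$, the lines spanned by $\bar g_0,\bar g_1,\bar g_2$ tend to those of $e_1,e_1,e_2$. The lines spanned by $\bar d_0,\bar d_1,\bar d_2$ tend to those of $e_3-e_2$, $e_3+e_2$, $e_3-e_2$. So $\bar d_i$ and $\bar g_i$ are independent for $i\le2$, and we can choose symmetric matrices $K_i$ with $\|K_i\|\le1$ and $\det(\bar d_i,\bar g_i,K_i\bar d_i)\ne0$.

For $0\le\delta\le\varepsilon$ we prescribe the Hessians

$$H_i=I+\delta K_i\quad(i\le2),\qquad H_3=I+e_1p^\top+pe_1^\top,\qquad p=\frac{\varepsilon}{2t_*}(e_2+e_3)-\varepsilon e_3 .$$

Let $\varphi$ be a fixed smooth function, supported in the ball of radius $1/2$ and equal to $1$ near the origin. Set

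$$f(x)=\tfrac12\|x\|^2+\sum_{i=0}^3\varphi\Bigl(\frac{x-a_i}{\|a_i\|}\Bigr)\Bigl[(\bar g_i-a_i)^\top(x-a_i)+\tfrac12(x-a_i)^\top(H_i-I)(x-a_i)\Bigr].$$

The four supports are disjoint and avoid the origin. Since $\|\bar g_i-a_i\|=O(\varepsilon)\|a_i\|$ and $\|H_i-I\|=O(\varepsilon)$, we have $\nabla^2f=I+O(\varepsilon)$ everywhere. Fix $\varepsilon$ so small that a positive multiple of $f$ satisfies the required bounds. Such a scaling does not change the iterates. The minimizer is the origin.

Near $a_i$ the gradient is $g=\bar g_i+H_i(x-a_i)$. Describe a pair by $x$ and the line $[d]$, and define the smooth maps

$$F_i(x,[d])=\bigl(x-tg,\ [\,g\times H_id\,]\bigr),$$

where $t$ is given by (4) with $y=H_id$. By (4), a regular Twin step agrees with $F_i$ up to an error $O(\|d\|)$ in the first component.

Consider $F=F_3\circ F_2\circ F_1\circ F_0$ near $(a_0,[\bar d_0])$, first for $\delta=0$. For $i\le2$ we then have $t=1$ and $x-g=a_{i+1}$. After two maps the point is $a_2$, and the line is orthogonal to $\bar g_1=\varepsilon w$. Since also $\bar g_2\perp w$, the third map gives $(a_3,[w])$. At that state

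$$Pw=\varepsilon e_3,\qquad PH_3w=\frac{\varepsilon}{2t_*}(e_2+e_3).$$

Thus $t=t_*$, the new point is $(1-t_*)a_3=a_0$, and $P(w-t_*H_3w)=\frac\varepsilon2\bar d_0\ne0$. So for $\delta=0$ the map $F$ is locally constant, with value $(a_0,[\bar d_0])$.

Fix a small closed coordinate ball $U$ around this state, and then take $\delta>0$ small. By smooth dependence on $\delta$, $F$ is a contraction that maps $U$ into the concentric ball of half the radius.

For $i\le2$, the new difference vector is the projection of $d$ on the line $[g\times H_id]$, and

$$d^\top(g\times H_id)=\delta\det(d,g,K_id)\ne0 .$$

This vector is therefore nonzero and has length $O(\delta)\|d\|$. At the fourth step it is nonzero by continuity. For small $\|d\|$ all stepsizes are close to $1$ or to $t_*$, so the four steps are regular.

Now let $(x_0,[d_0])$ lie in the interior of $U$, with $\|d_0\|>0$ small enough. By induction, the states at iterations $4j$ remain in $U$, and $d_k\to0$. These states follow the contraction $F$ up to errors that tend to zero, so they converge to its fixed point. The four points of the limiting cycle are close to $a_0,\dots,a_3$, and hence are distinct and nonzero. ∎

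## 6 Conclusions

No bound on the condition number, other than $\kappa=1$, makes the undamped Twin gradient method globally convergent. This is already so for quadratics in three variables with orthogonal initial gradients, where the error can grow exponentially while the two points merge superlinearly. The trajectory hypothesis in the convergence theory of [6] therefore cannot be replaced by an assumption of good conditioning. Our results do not affect the hybrid algorithms of [6], which restart or leave the Twin phase when the gradients align, and they show that some safeguard is necessary.

We have proved failure on open sets for general functions at every $\kappa>1$, and for quadratics at every $\kappa>2$. We do not claim that the starting pairs of Proposition 3.4 have positive measure. Whether a quadratic with $\kappa\le2$ can have a set of diverging starting pairs of positive measure remains open.
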